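\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathrm{b}}
\newcommand{\St}{\mathrm{D}(A)}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
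\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\polylog}{polylog}

\title{Estimating Quantum States Without the IID Assumption\\ at Polylogarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the assumption of independent and identically distributed (i.i.d.)\ copies saves at most a polylogarithmic factor in quantum state estimation. Suppose that some algorithm, with arbitrary collective measurements, estimates a $d$-dimensional state in some norm from $k$ i.i.d.\ copies. Then $k\polylog(dk)$ systems suffice to reach the same precision, up to a constant, when the systems are arbitrarily entangled. The previous general conversion needed about $k^3d^2$ systems. We prove similar conversions for risk minimization and for learning any family of states, and we show that in every norm the Holevo--Fano lower bound is attained up to polylogarithmic factors. Some restriction on the task is needed: we give a convex testing problem that is solved with a constant number of i.i.d.\ copies but needs $\Omega(d^{1/3})$ entangled ones. The main tool is an entropic de Finetti theorem. After a suitable measurement, the remaining systems of any permutation invariant state satisfy, up to a polylogarithmic factor, the information inequality that holds for product states.
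\end{abstract}

\section{Introduction}

Bounds on the number of copies needed to learn a quantum state usually assume that the input is a tensor power $\sigma^{\otimes k}$. A source that drifts, has memory or is run by an adversary gives no such guarantee. Fawzi, Kueng, Markham and Oufkir~\cite{FKMO} formulated learning for an arbitrary state of $N$ systems of dimension $d$, and they showed how to convert i.i.d.\ algorithms to this setting. If the algorithm uses $k$ copies and non-adaptive single-copy measurements, then about $k^2\log d$ systems suffice at constant precision. For a general algorithm their bound is $k^3d^2\log d$, which is exponential in the number of qubits. They asked whether general algorithms can be converted efficiently, or whether there is an information-theoretic limit. The question matters because collective measurements can save an exponential number of copies~\cite{Aar,CCHL}, and a factor $d^2$ cancels the saving.

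We answer this question by restricting the task instead of the measurements. \emph{For estimation tasks, every i.i.d.\ algorithm can be converted at a cost that is nearly linear in $k$ and polylogarithmic in $d$} (Theorems~\ref{thm:main}, \ref{thm:norm} and~\ref{thm:family}). For testing tasks, even convex ones, no such conversion exists in general (Theorem~\ref{thm:lower}). The upper bounds rest on a \emph{de Finetti theorem with a multiplicative error} (Theorem~\ref{thm:definetti}). As an application, we determine the copy complexity of estimation in an arbitrary norm, with or without the i.i.d.\ assumption, in terms of a single-copy quantity.

\section{Results}

We first recall how an algorithm is evaluated and define estimation tasks. We then state the conversion theorem, the de Finetti theorem behind it and the lower bound. The section ends with sharper statements for norms and for families of states.

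\subsection{Evaluating an estimation algorithm}

We use the model of~\cite{FKMO}. The input is any state $\rho$ of systems $A_1,\dots,A_N$, each a copy of a system $A$ of dimension $d\ge2$. The systems are shuffled by a hidden random permutation, so $\rho$ may be taken permutation invariant. An algorithm $\cB$ measures $A_1\cdots A_{N-1}$ and returns a prediction $p\in\cP$, possibly with calibration information $c$. The prediction is compared with the state $\rho^{A_N}_{c,p}$ of the test system conditioned on the output.

Let $\St$ be the set of states on $A$. For a loss $\ell:\cP\times\St\to\mathbb R$, the \emph{risk} of $\cB$ on $\rho$ is
\begin{equation}\label{eq:risk}
 R_\cB(\rho)=\E_{(c,p)\sim\cB(\rho)}\,\ell\big(p,\rho^{A_N}_{c,p}\big).
\end{equation}
On an i.i.d.\ input this is the usual expected loss.

\begin{definition}[Estimation loss]\label{def:loss}
A bounded non-negative loss $\ell$ is an \emph{estimation loss} if it has the following two properties.
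\begin{itemize}
\item[(a)] \textbf{Robustness:} $|\ell(p,\sigma)-\ell(p,\sigma')|\le\|\sigma-\sigma'\|_1$ for all $p,\sigma,\sigma'$.
\item[(b)] \textbf{Triangle inequality:} for all $p,p'\in\cP$ and every random state $\sigma$ with finitely many values,
\begin{equation}\label{eq:triangle}
 \E\,\ell(p',\sigma)\le\ell(p',\E\sigma)+2\,\E\,\ell(p,\sigma).
\end{equation}
\end{itemize}
\end{definition}

Property (a) is the robustness assumption of~\cite{FKMO}. Property (b) says that if one prediction suits a whole ensemble, then so does any prediction that suits its mean. There are two main classes of examples.

\paragraph{Estimation of linear features.} Let $\ell(p,\sigma)=\|p-\Phi(\sigma)\|$, where $\Phi$ is a linear map into a normed space with $\|\Phi(X)\|\le\|X\|_1$, and $p$ ranges over a bounded set. Inequality~\eqref{eq:triangle} follows by passing from $p'$ to $\Phi(\sigma)$ through $\Phi(\E\sigma)$ and $p$. This class contains tomography in any Schatten norm, tomography of marginals, and shadow tomography of any set of observables.

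\paragraph{Risk minimization.} Let $\ell(p,\sigma)=\Tr[O_p\sigma]-\inf_{q\in\cP}\Tr[O_q\sigma]$ with $0\preceq O_p\preceq\dI$. Here $\E\,\ell(p,\sigma)-\ell(p,\E\sigma)$ does not depend on $p$, which gives~\eqref{eq:triangle}. This class contains agnostic tomography of any set of pure states~\cite{GIKL} and agnostic learning of any class of measurements, with the output required to lie in the class.

\subsection{Adapting a general algorithm designed for i.i.d.\ inputs}

\begin{theorem}[Estimation in the non-i.i.d.\ setting]\label{thm:main}
Let $\ell$ be an estimation loss, $0<\eps\le1/2$ and $\Gamma=\log(d)/\eps^2$. Suppose that an algorithm $\cA$ has expected loss at most $\eps$ on $\sigma^{\otimes k}$ for every state $\sigma$. Then for every integer $m\ge1$ there is an algorithm $\cB$ on
\[
 N=\cO\Big(k\;\Gamma^{1/m}\,\log(d/\eps)\,\log^3\Gamma\Big)
\]
systems such that $R_\cB(\rho)\le(2m+2)\,\eps$ for every input $\rho$.
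\end{theorem}

All constants in $\cO(\cdot)$ are absolute. A constant $m$ preserves the risk up to a constant factor. The choice $m=\lceil\log\Gamma\rceil$ gives risk $\cO(\eps\log\Gamma)$ from $\cO(k\log(d/\eps)\log^3\Gamma)$ systems. In both cases $N$ is linear in $k$.

The conversion in~\cite{FKMO} makes $k$ of the systems close to i.i.d.\ in trace norm and then runs $\cA$ on them. Trace-norm de Finetti theorems necessarily cost a power of $d$~\cite{CKMR,JWX}, so we use a different consequence of independence. Let $\omega$ be a permutation invariant state of a block $T$ of $n$ systems. A \emph{label} of $\omega$ is a finite decomposition $\omega=\sum_uw_u\omega_u$ into permutation invariant states, regarded as a classical variable $U$ correlated with $T$. If $\omega$ is i.i.d., then subadditivity of entropy gives, for every label and every system $A$ of the block,
\[
 I(U:A)\le\tfrac1n\,I(U:T).
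\]
A measurement can restore this inequality for any input, up to a polylogarithmic factor.

\begin{theorem}[Entropic de Finetti theorem]\label{thm:definetti}
Let $0<\xi\le1/2$ and set
\begin{equation}\label{eq:params}
 r=\Big\lceil\log_2\frac{4\log d}{\xi}\Big\rceil,\qquad L=2+\log\frac{6d}{\xi}.
\end{equation}
Let $\rho$ be a permutation invariant state of $N=(r+1)n$ systems, and let $T$ consist of the last $n$ of them. There is a measurement of the other systems, with outcome $Y$, such that
\begin{equation}\label{eq:definetti}
 I(U:A_N|Y)\le\frac{4r^2L}{n}\,I(U:T|Y)+\xi
\end{equation}
for every choice of labels $U$ of the conditional states $\rho_y^T$.
\end{theorem}

The measurement depends on $\rho$, but the labels may be chosen after $Y$ is known. The additive error $\xi$ is exponentially small in $N/n$. Appendix~\ref{app:example} shows that a factor of about $\log d$ in~\eqref{eq:definetti} is necessary.

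To prove Theorem~\ref{thm:main}, we never apply $\cA$ to the input. We use it only in the analysis, to compress labels. Suppose that a hidden variable carries information $\chi$ about the test system. Run $\cA$ on $k$ fresh copies of the state that this variable specifies. The output is a new label, which is almost as useful for the task. By Holevo's bound it carries information at most $k\chi$ about $T$. By~\eqref{eq:definetti} it carries at most $\chi/2+\xi$ about the test system once $n\ge8r^2Lk$. After a few repetitions we reach a label that is still useful but nearly independent of the test system. So the outcome $Y$ alone determines a good prediction.

This argument needs the triangle inequality~\eqref{eq:triangle}. One could hope that convexity of the loss in the state would do instead, as in the class of tasks considered in~\cite[Appendix C]{FKMO}. Convexity does handle mixtures of i.i.d.\ states, but it does not handle entanglement between the copies.

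\begin{theorem}[A convex task with no efficient conversion]\label{thm:lower}
For every $N\ge2$ there is a loss $\ell:\{0,1\}\times\St\to[0,1]$ in dimension $d=4N^3$ that is robust and convex in the state, and has the following properties.
\begin{itemize}
\item[(i)] For every $0<\eps\le1/2$, risk $\eps$ is achieved with $\cO(\log(1/\eps))$ systems on all mixtures of i.i.d.\ states.
\item[(ii)] Every algorithm on $N=(d/4)^{1/3}$ systems has risk at least $1/200$ on some permutation invariant input.
\end{itemize}
\end{theorem}

\subsection{Applications: arbitrary norms and arbitrary families of states}

Let $\|\cdot\|$ be any seminorm on the Hermitian operators on $A$. We assume no relation to the trace norm, so robustness is not required here. States are called \emph{$\eps$-separated} if their pairwise distances exceed $\eps$. Let $\kappa(\eps)$ be the least $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
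 \log P\le\kappa\;\chi(\sigma_1,\dots,\sigma_P)\qquad\text{for all $\eps$-separated states }\sigma_1,\dots,\sigma_P,
\end{equation}
where $\chi$ is the Holevo information of one copy of the uniform ensemble. Up to a constant, $\kappa(\eps)$ is the best lower bound given by the standard argument that combines a packing with the inequalities of Holevo and Fano. This bound is always nearly attained, even on entangled inputs.

\begin{theorem}[Copy complexity of estimation in any norm]\label{thm:norm}
Let $\eps>0$, $0<\delta\le1/3$, $\kappa=\kappa(\eps)$ and $\Gamma=\kappa\log(2d)/\delta$.
\begin{itemize}
\item[(i)] If an algorithm on $k\ge1$ i.i.d.\ copies estimates every state to within $\eps/2$ with probability at least $2/3$, then $k\ge\kappa/13$.
\item[(ii)] There is an algorithm on
\[
 N=\cO\big(\kappa\,\log^2(d\Gamma)\,\log^8\Gamma\big)
\]
systems, without calibration information, whose output $p\in\St$ satisfies $\|p-\rho_p^{A_N}\|\le5\eps$ with probability at least $1-\delta$ for every input $\rho$.
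\end{itemize}
\end{theorem}

Applying both parts at precision $2\eps$ compares the optimal copy complexities in the two settings. For every seminorm,
\[
 N_{\text{non-iid}}(10\eps,\delta)\le k\cdot\polylog(dk/\delta),\qquad k=k_{\text{iid}}(\eps,1/3).
\]
The overhead contains no power of $1/\eps$ or of $1/\delta$.

Many algorithms work only for states from a family $\cM$, such as states of low rank or states prepared by small circuits~\cite{HHJWY,ZLK}. A correlated source need not leave the test system in $\cM$, so the natural goal is an agnostic guarantee. Let $\bu$ be the Bures distance, whose square is within a factor $2$ of the infidelity.

\begin{theorem}[Learning a family of states in the non-i.i.d.\ setting]\label{thm:family}
Let $\cM\subseteq\St$ be closed and non-empty, and let $0<\eps\le1/2$. Suppose that an algorithm $\cA$, given $\varphi^{\otimes k}$ for any $\varphi\in\cM$, returns a state $p$ with $\E\,\bu(p,\varphi)^2\le\eps^2$. Then there is an algorithm on
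\[
 N=\cO\big(k\,\log^2(d/\eps)\,\log^3(\log(d)/\eps^2)\big)
\]
systems such that, for every input $\rho$,
\[
 \E\,\bu\big(p,\rho^{A_N}_{c,p}\big)^2\le12\,\E\,\bu\big(\rho^{A_N}_{c,p},\cM\big)^2+12\,\eps^2 .
\]
\end{theorem}

\section{Discussion}

\subsection{Related work}

\paragraph{Learning without the i.i.d.\ assumption.}
The model and the question come from~\cite{FKMO}, which builds on~\cite{CR}. Martingale methods have since shown that particular single-copy protocols for tomography, classical shadows and certification keep their i.i.d.\ rates when the target is a time average~\cite{Zam1,Zam2,NZ}. Independent but non-identical copies are studied in~\cite{DFMO}. These later works do not give a conversion for general algorithms.

\paragraph{De Finetti-style theorems.}
The trace-norm error for $k$ out of $N$ systems was bounded by $\cO(kd^2/N)$ in~\cite{CKMR} and improved to the optimal $\cO(kd/N)$ in~\cite{JWX}. An error $\cO(\sqrt{k^2\log(d)/N})$ holds under local measurements~\cite{BH}, and was recently extended to LOCC and PPT measurements~\cite{JWX2}. These classes exclude general collective measurements, and the bounds require $N\gg k^2$.

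Conditioning to reduce correlations is the idea behind~\cite{RT,BH}. For classical distributions, inequalities of the form~\eqref{eq:definetti} are known as entropic independence~\cite{AJKPV}. Our proof is an entropy increment argument in the spirit of~\cite{Tao,Austin}, and its potential is the information bottleneck functional~\cite{TPB}. We raise the Lagrange multiplier in every round, which keeps the number of rounds logarithmic.

\paragraph{Shadow tomography.}
The closest technique is that of Jeronimo, Huang and Liu~\cite{JHL}; see also the concurrent work~\cite{GPSTW}. For i.i.d.\ shadow tomography, they read a hidden label off a prefix of the copies with the recovery map of~\cite{FR,JRSWW}. They then remove the prior by a minimax argument, as in~\cite{HW}. We use both ideas. Lemma~\ref{lem:simulate} adds that, on any permutation invariant state, the recovered label keeps nearly all the information about one system and gains none about the block.

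\paragraph{Characterizations of copy complexity.}
In classical density estimation, metric entropy determines minimax rates~\cite{Birge,YB}, and Theorems~\ref{thm:norm} and~\ref{thm:family} are quantum results of this kind. Part (i) of Theorem~\ref{thm:norm} is the standard argument, used for example in~\cite{HHJWY}. For i.i.d.\ copies, bounds in terms of Fisher information are given in~\cite{CGZ,KLJ}; those of~\cite{CGZ} are instance-optimal for few-copy measurements below a precision threshold. Theorem~\ref{thm:norm} holds at every precision and does not depend on the number of observables that define the norm.

\subsection{Future directions}

Our results concern the number of systems only. The algorithms come from a minimax argument and use collective measurements, and we give no bound on their running time. An explicit conversion would be valuable.

Two quantitative questions remain open. We do not know whether any estimation task needs an overhead that grows with $d$, since Appendix~\ref{app:example} limits only the de Finetti theorem. We also do not know whether, for every estimation loss, a constant factor in the risk is compatible with an overhead polylogarithmic in $1/\eps$. Theorem~\ref{thm:norm} shows that it is for norms. We have not optimized the powers of the logarithms.

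\section{Methods}

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:definetti} proves Theorem~\ref{thm:definetti}. Section~\ref{sec:general} proves Theorem~\ref{thm:main}, and Section~\ref{sec:apps} proves Theorems~\ref{thm:norm} and~\ref{thm:family}. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\subsection{Notation and preliminaries}\label{sec:prelim}

Logarithms are natural and measurements have finitely many outcomes. Superscripts denote marginals and subscripts denote conditioning. We write $D(\sigma\|\tau)$ for the relative entropy, $F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1$ for the fidelity, and $\bu(\sigma,\tau)^2=2-2F(\sigma,\tau)$.

We use the following standard facts~\cite{Wat}. The Bures distance is a metric that does not increase under channels, and its square is jointly convex. Moreover,
\begin{equation}\label{eq:pinsker}
 \bu(\sigma,\tau)^2\le-2\log F(\sigma,\tau)\le D(\sigma\|\tau),\qquad\|\sigma-\tau\|_1^2\le2D(\sigma\|\tau).
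\end{equation}
For an ensemble $\{w_u,\sigma_u\}$ on $A$ with mean $\tau$, and any state $\pi$,
\begin{equation}\label{eq:donald}
 \sum_uw_uD(\sigma_u\|\pi)=I(U:A)+D(\tau\|\pi).
\end{equation}
If $U'$ is the outcome of a measurement of $\sigma_U^{\otimes k}$, then Holevo's bound and~\eqref{eq:donald} give
\begin{equation}\label{eq:holevo}
 I(U':U)\le k\sum_uw_uD(\sigma_u\|\pi).
\end{equation}
We also need the universal recovery theorem, in its form for conditional mutual information.

\begin{theorem}[\cite{JRSWW}, rephrased]\label{thm:recovery}
For every state $\omega^{UCA}$ we have $I(U:A|C)\ge-2\log F\big(\omega^{UCA},\cR(\omega^{CA})\big)$. Here $\cR$ is the channel from $C$ to $UC$ given on the support of $\omega^C$ by
\[
 \cR(X)=\int_{\mathbb R}\beta(t)\,(\omega^{UC})^{\frac{1-it}2}(\omega^{C})^{-\frac{1-it}2}\,X\,(\omega^{C})^{-\frac{1+it}2}(\omega^{UC})^{\frac{1+it}2}\,\mathrm dt,
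\]
and $\beta(t)=\frac\pi2(\cosh(\pi t)+1)^{-1}$ is a probability density.
\end{theorem}

\paragraph{Regularization.}
Given $\xi$, the numbers $r$ and $L$ are always those of~\eqref{eq:params}; note that $r\ge3$. Put $\zeta=\xi/6$, so that $L=2+\log(d/\zeta)$. For a state $\tau$ let
\[
 \pi_\tau=(1-\zeta)\tau+\zeta\,\dI/d.
\]
Operator monotonicity of the logarithm gives $D(\tau\|\pi_\tau)\le-\log(1-\zeta)\le2\zeta$.

\begin{lemma}\label{lem:lipschitz}
For all states $\sigma,\sigma',\tau$ on $A$,
\[
 \Big|\sqrt{D(\sigma\|\pi_\tau)}-\sqrt{D(\sigma'\|\pi_\tau)}\Big|\le\sqrt L\;\bu(\sigma,\sigma').
\]
In particular, $\sqrt{D(\sigma\|\pi_\tau)}\le\sqrt L\,\bu(\sigma,\tau)+\sqrt{2\zeta}$.
\end{lemma}

\begin{proof}
We start with the scalar inequality
\begin{equation}\label{eq:scalar}
 z\log^2z\le\big(2+\max\{0,\log z\}\big)(z\log z-z+1),\qquad z>0.
\end{equation}
The function $2(z\log z-z+1)-z\log^2z$ has derivative $-\log^2z$ and vanishes at $1$, which settles $z\le1$. For $z=e^s$ with $s\ge0$, the claim is equivalent to $s-2+(2+s)e^{-s}\ge0$. This expression vanishes at $0$ and has derivative $1-(1+s)e^{-s}\ge0$.

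By continuity we may assume that $\sigma$ and $\sigma'$ are invertible. Write $\pi=\pi_\tau$ and
\[
 G=\sigma^{-1/2}(\sigma^{1/2}\sigma'\sigma^{1/2})^{1/2}\sigma^{-1/2}\succ0 .
\]
Then $G\sigma G=\sigma'$ and $\Tr[G\sigma]=F(\sigma,\sigma')$. For $s\in[0,1]$ let $X_s=((1-s)\dI+sG)\sigma^{1/2}$ and $S_s=X_sX_s^\dagger$. The operators $S_s$ are invertible and run from $\sigma$ to $\sigma'$. They satisfy $\Tr S_s=\|X_s\|_2^2\le1$, and $\|\dot X_s\|_2=\bu(\sigma,\sigma')$. Define
\[
 K_s=\log S_s-\log\pi,\qquad f(s)=\Tr[S_sK_s-S_s+\pi].
\]
Fix $s$. Let $(a_i,e_i)$ and $(\pi_j,e'_j)$ be the eigenvalues and eigenvectors of $S_s$ and $\pi$. As in~\cite{NS}, put $c_{ij}=|\langle e_i|e'_j\rangle|^2$ and $z_{ij}=a_i/\pi_j$. Then
\[
 f(s)=\sum_{i,j}c_{ij}\pi_j\,(z_{ij}\log z_{ij}-z_{ij}+1),\qquad
 \Tr[S_sK_s^2]=\sum_{i,j}c_{ij}\pi_j\,z_{ij}\log^2z_{ij}.
\]
Since $z_{ij}\le d/\zeta$, inequality~\eqref{eq:scalar} gives $\Tr[S_sK_s^2]\le Lf(s)$. Therefore
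\[
 |f'(s)|=\big|\Tr[\dot S_sK_s]\big|\le2\|\dot X_s\|_2\,\|K_sX_s\|_2\le2\,\bu(\sigma,\sigma')\sqrt{Lf(s)}.
\]
So $\sqrt{f+\nu}$ has Lipschitz constant at most $\sqrt L\,\bu(\sigma,\sigma')$ for every $\nu>0$. Let $\nu\to0$, and note that $f(0)=D(\sigma\|\pi)$ and $f(1)=D(\sigma'\|\pi)$.
\end{proof}

\subsection{Entropic de Finetti theorem}\label{sec:definetti}

In the next two lemmas, $\rho$ is a permutation invariant state of $2n$ systems, divided into blocks $B$ and $T$ of size $n$. We write $\omega=\rho^T$, and $A$ denotes one system of $T$. A measurement of $B$ leaves $T$ in a permutation invariant state, so its outcome is a label of $\omega$. The first lemma says that such outcomes can imitate every label.

\begin{lemma}[Measuring a label]\label{lem:simulate}
For every label $U$ of $\omega$ there is a measurement of $B$ whose outcome $Y$ satisfies, for all $0<\eta<1$,
\begin{align}
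 I(Y:T)&\le I(U:T),\label{eq:sim1}\\
 I(Y:A)&\ge(1-\eta)\,I(U:A)-\frac{L}{\eta n}\,I(U:T)-2\eta\zeta.\label{eq:sim2}
\end{align}
\end{lemma}

\begin{proof}
Let $\omega^{UT}=\sum_uw_u\proj u\otimes\omega_u$ and $T=T_1\cdots T_n$. By the chain rule there is $0\le j<n$ with
\[
 \gamma:=I(U:T_{j+1}|T_1\cdots T_j)\le I(U:T)/n.
\]
Apply Theorem~\ref{thm:recovery} with $C=T_1\cdots T_j$ and $A=T_{j+1}$. The channel $\cR$ followed by the trace over $C$ is the measurement with operators
\[
 E_u=w_u\int_{\mathbb R}\beta(t)\,(\omega^C)^{-\frac{1+it}2}\,\omega_u^C\,(\omega^C)^{-\frac{1-it}2}\,\mathrm dt,
\]
which we complete arbitrarily on the kernel of $\omega^C$. Apply this measurement to $j$ systems of $B$, and let $Y$ be the outcome. These systems are in the state $\omega^C$, so $\Prob[Y=u]=w_u$.

To prove~\eqref{eq:sim1}, take the canonical purification of these $j$ systems, with purifying system $C'$. Their joint state with $T$ is obtained from it by a channel from $C'$ to $T$. Hence $I(Y:T)\le I(Y:C')$. The outcome $u$ leaves $C'$ in the transpose of the state
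\[
 w_u^{-1}(\omega^C)^{1/2}E_u(\omega^C)^{1/2}=\cT(\omega_u^C),\qquad
 \cT(X)=\int_{\mathbb R}\beta(t)\,(\omega^C)^{-it/2}X(\omega^C)^{it/2}\,\mathrm dt.
\]
The map $\cT$ is a channel on the support of $\omega^C$, and transposition preserves entropy. Thus $I(Y:C')\le I(U:C)\le I(U:T)$.

To prove~\eqref{eq:sim2}, let $\sigma_u=\omega_u^A$, and let $\sigma_u'$ be the state of one system of $T$ given $Y=u$. Both ensembles have mean $\tau=\omega^A$. By permutation invariance, the measured systems together with one system of $T$ are in the state $\omega^{CA}$. Therefore
\[
 \Tr_C\,\cR(\omega^{CA})=\sum_uw_u\proj u\otimes\sigma_u'.
\]
Theorem~\ref{thm:recovery}, inequality~\eqref{eq:pinsker} and monotonicity of $\bu$ now give $\sum_uw_u\,\bu(\sigma_u,\sigma'_u)^2\le\gamma$. Put $D_0=D(\tau\|\pi_\tau)\le2\zeta$. By Lemma~\ref{lem:lipschitz}, Minkowski's inequality and~\eqref{eq:donald},
\[
 \sqrt{I(U:A)+D_0}\le\sqrt{I(Y:A)+D_0}+\sqrt{L\gamma}.
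\]
Since $(1-\eta)(a+a')^2\le a^2+a'^2/\eta$ for all real $a,a'$, it follows that
\[
 (1-\eta)\,I(U:A)\le I(Y:A)+\eta D_0+L\gamma/\eta.\qedhere
\]
\end{proof}

For $\lambda\ge0$ define the potential
\[
 V_\lambda(\omega)=\sup_U\big[I(U:A)-\lambda\,I(U:T)\big],
\]
where $U$ ranges over the labels of $\omega$. It lies in $[0,\log d]$ and is non-increasing in $\lambda$. The next lemma nearly halves it, either by a small increase of $\lambda$ alone or with the help of one measurement.

\begin{lemma}[Halving the potential]\label{lem:halve}
Let $\lambda\ge0$, $0<\eta<1$ and $\lambda'=\big(\lambda+\frac L{\eta n}\big)/(1-\eta)$. There is a measurement of $B$, possibly the trivial one, whose outcome $Y$ satisfies
\[
 \E\,V_{\lambda'}(\rho_Y^T)\le\frac{V_\lambda(\omega)+3\eta\zeta}{2-\eta}.
\]
\end{lemma}

\begin{proof}
Choose a label $U$ that attains $V_{\lambda'}(\omega)$ up to $\eta\zeta$, and let $Y$ be given by Lemma~\ref{lem:simulate}. Then
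\begin{equation}\label{eq:gain}
\begin{split}
 I(Y:A)-\lambda I(Y:T)&\ge(1-\eta)\big[I(U:A)-\lambda'I(U:T)\big]-2\eta\zeta\\
 &\ge(1-\eta)V_{\lambda'}(\omega)-3\eta\zeta.
\end{split}
\end{equation}
If we choose a label $U'$ of each state $\rho_y^T$, then $(Y,U')$ is a label of $\omega$. Applying the chain rule to both mutual informations and optimizing over $U'$ gives
\begin{equation}\label{eq:chain}
 V_\lambda(\omega)\ge I(Y:A)-\lambda I(Y:T)+\E\,V_\lambda(\rho_Y^T).
\end{equation}
From~\eqref{eq:gain}, \eqref{eq:chain} and $V_{\lambda'}\le V_\lambda$ we obtain
\[
 (1-\eta)\,V_{\lambda'}(\omega)+\E\,V_{\lambda'}(\rho_Y^T)\le V_\lambda(\omega)+3\eta\zeta.
\]
The smaller of $V_{\lambda'}(\omega)$ and $\E\,V_{\lambda'}(\rho_Y^T)$ therefore obeys the claimed bound. In the first case use the trivial measurement, and in the second use $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:definetti}]
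Divide the first $rn$ systems into blocks $B_1,\dots,B_r$ of size $n$. Let $\eta=1/r$, $\lambda_0=0$ and $\lambda_i=(\lambda_{i-1}+rL/n)/(1-\eta)$. We measure the blocks in order. Given the outcomes $Y_1,\dots,Y_{i-1}$, the state of $B_iT$ is permutation invariant. Lemma~\ref{lem:halve}, applied to this state with $\lambda=\lambda_{i-1}$, defines the measurement of $B_i$ and its outcome $Y_i$.

The numbers $v_i=\E\,V_{\lambda_i}(\rho^T_{Y_1\cdots Y_i})$ satisfy $v_0\le\log d$ and $v_i\le(v_{i-1}+3\eta\zeta)/(2-\eta)$. Bernoulli's inequality gives $(2-1/r)^r\ge2^{r-1}$, so
\[
 v_r\le2^{1-r}\log d+\frac{3\eta\zeta}{1-\eta}\le\frac\xi2+\frac\xi2 .
\]
Since $(1-1/r)^{-r}\le4$, we also have
\[
 \lambda_r=\frac{rL}n\sum_{i=1}^r(1-1/r)^{-i}\le\frac{4r^2L}{n}.
\]
With $Y=(Y_1,\dots,Y_r)$, the bound $v_r\le\xi$ implies~\eqref{eq:definetti}.
\end{proof}

\subsection{General algorithms for estimation in the non-i.i.d.\ setting}\label{sec:general}

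The measurement in Theorem~\ref{thm:definetti} depends on the input. We deal with this by first assuming a \emph{prior}, that is, a random variable $\Theta$ with finitely many values and a permutation invariant $N$-system state $\rho_\theta$ for each value. Given a measurement of the training systems with outcome $Y$, define the random states
\begin{equation}\label{eq:states}
 \sigma=(\rho_\Theta)^{A_N}_Y,\qquad\tau=\E[\sigma|Y].
\end{equation}
The prediction is compared with $\sigma$. An algorithm that knows the prior can compute $\tau$.

\begin{corollary}\label{cor:prior}
For $0<\lambda\le1$ and $0<\xi\le1/2$ there is $N=\cO(r^3L/\lambda)$ with the following property. For every prior on $N$ systems there is a measurement of the training systems such that
\begin{equation}\label{eq:sdpi}
 \E\,D\big(\E[\sigma|U,Y]\,\big\|\,\tau\big)\le\lambda\,I(U:\Theta|Y)+\xi
\end{equation}
for every finite-valued $U$ obtained from $(\Theta,Y)$ by classical, possibly random, processing.
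\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:definetti} to $\E\rho_\Theta$ with $n=\lceil4r^2L/\lambda\rceil$. Given $Y$, the variable $U$ is a label of the conditional state of $T$. The left side of~\eqref{eq:sdpi} equals $I(U:A_N|Y)$. The state of $T$ is determined by $(\Theta,Y)$, so data processing gives $I(U:T|Y)\le I(U:\Theta|Y)$.
\end{proof}

\begin{lemma}[Removing the prior]\label{lem:minimax}
Let $\ell$ be a bounded real loss such that the functions $\ell(p,\cdot)$ are uniformly equicontinuous, and fix $N$. Suppose that for every prior some algorithm $\cB$ has $\E\,R_\cB(\rho_\Theta)\le a$. Then for every $a'>a$ there is one algorithm with risk at most $a'$ on all permutation invariant inputs. If $\ell$ is convex in the state, it needs no calibration information.
\end{lemma}

\begin{proof}
Suppose $\|\rho-\rho'\|_1\le\nu$. For any algorithm, let $w_y,w'_y$ be its output probabilities on these inputs and $\sigma_y,\sigma'_y$ the conditional test states. Data processing gives $\sum_y\|w_y\sigma_y-w'_y\sigma'_y\|_1\le\nu$. Hence $\sum_y|w_y-w'_y|\le\nu$ and $\sum_yw_y\|\sigma_y-\sigma'_y\|_1\le2\nu$. By Markov's inequality, $|R_\cB(\rho)-R_\cB(\rho')|$ tends to $0$ with $\nu$, uniformly in $\cB,\rho,\rho'$. It therefore suffices to achieve risk $(a+a')/2$ on a sufficiently fine finite net $\{\rho_\theta\}$ of inputs.

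The set of risk vectors $(R_\cB(\rho_\theta))_\theta$ is convex, because an algorithm may choose among others at random and record the choice in $c$. Suppose that this set misses the orthant of vectors with all entries at most $(a+a')/2$. A separating hyperplane then has a non-negative normal vector. After normalization, this vector is a prior under which every algorithm has average risk at least $(a+a')/2$, which contradicts the hypothesis.

If $\ell$ is convex in the state, then discarding $c$ does not increase the risk, by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\xi=\eps^2/8$, $\alpha=\min\{1/2,(\xi/\log d)^{1/m}\}$ and $\lambda=\alpha/k$. The number of systems in Corollary~\ref{cor:prior} is then as claimed. Fix a prior and perform the measurement of that corollary. The guarantee of $\cA$ on $\tau^{\otimes k}$ shows that some prediction $p=p(Y)$ has $\ell(p,\tau)\le\eps$. The algorithm returns this $p$, with calibration information $c=Y$.

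For the analysis, let $U_0=\Theta$ and define recursively
\[
 \sigma_i=\E[\sigma|U_i,Y],\qquad U_{i+1}=\text{the output of $\cA$ on fresh copies }\sigma_i^{\otimes k}.
\]
Then $\sigma_0=\sigma$. Given $Y$, the sequence $U_0,U_1,\dots$ is a Markov chain, so $\sigma_{i+1}=\E[\sigma_i|U_{i+1},Y]$. Let $\chi_i=\E\,D(\sigma_i\|\tau)$. Data processing and~\eqref{eq:holevo} give
\[
 I(U_{i+1}:\Theta|Y)\le I(U_{i+1}:U_i|Y)\le k\chi_i .
\]
By~\eqref{eq:sdpi}, $\chi_{i+1}\le\alpha\chi_i+\xi$. Since $\chi_0\le\log d$, we get $\chi_m\le\alpha^m\log d+2\xi\le3\xi$. Robustness and~\eqref{eq:pinsker} imply
\begin{equation}\label{eq:last}
 \E\,\ell(p,\sigma_m)\le\eps+\sqrt{6\xi}.
\end{equation}

Now condition on $(U_{i+1},Y)$. This fixes the two predictions $p$ and $U_{i+1}$, and the random state $\sigma_i$ has mean $\sigma_{i+1}$. Applying~\eqref{eq:triangle} and averaging gives
\[
 \E\,\ell(p,\sigma_i)\le\E\,\ell(p,\sigma_{i+1})+2\,\E\,\ell(U_{i+1},\sigma_i)\le\E\,\ell(p,\sigma_{i+1})+2\eps,
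\]
where the last step is the guarantee of $\cA$. Summing over $0\le i<m$ and using~\eqref{eq:last},
\[
 \E\,\ell(p,\sigma)\le\big(2m+1+\sqrt{3/4}\big)\,\eps .
\]
This holds for every prior, so Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\subsection{Applications}\label{sec:apps}

\subsubsection{Estimation in an arbitrary norm}

\begin{proof}[Proof of Theorem~\ref{thm:norm}\,(i)]
Let $\sigma_1,\dots,\sigma_P$ be $\eps$-separated with $P\ge2$. The algorithm identifies a uniformly random one of them with probability at least $2/3$. Let $h$ be the binary entropy. Fano's inequality and~\eqref{eq:holevo} give
\[
 k\,\chi(\sigma_1,\dots,\sigma_P)\ge\log P-h(1/3)-\tfrac13\log(P-1)\ge\tfrac1{13}\log P.
\]
The last step holds for $P=2$ because $h(1/3)<0.637<\frac{12}{13}\log2$. It holds for $P\ge3$ because $0.637<(\frac23-\frac1{13})\log3$.
\end{proof}

In particular $\kappa(\eps)$ is finite, since full tomography reaches any precision in any seminorm.

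For part (ii) we again compress labels repeatedly, but we must avoid losing $\eps$ in every step. States near $\tau$ can be described more precisely, because their difference from $\tau$ can be magnified.

\begin{lemma}[Local partitions]\label{lem:cover}
Suppose $\zeta\le1/(16\kappa)$. Fix a state $\tau$ and put $x(\sigma)=8\kappa L\,\bu(\sigma,\tau)^2$. Let $j,t\ge1$, and measure diameters in the seminorm.
\begin{itemize}
\item[(a)] The states with $x(\sigma)\le j$ can be partitioned into at most $e^{j/2}$ cells of diameter at most $2\eps$.
\item[(b)] The states with $x(\sigma)\le j$ and $\bu(\sigma,\tau)\le1/(2t)$ can be partitioned into at most $e^{8t^2j}$ cells of diameter at most $4\eps/t$.
\item[(c)] Every state satisfies $\|\sigma-\tau\|\le\eps\max\{1,x(\sigma)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $x(\sigma)\le j$, then Lemma~\ref{lem:lipschitz} gives
\[
 D(\sigma\|\pi_\tau)\le2L\,\bu(\sigma,\tau)^2+4\zeta\le j/(2\kappa).
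\]
By~\eqref{eq:donald} and~\eqref{eq:kappa}, an $\eps$-separated set of such states has at most $e^{j/2}$ elements. Assigning each state to a nearest point of a maximal separated set proves (a).

For $j=1$ we have $e^{1/2}<2$, so every state with $x(\sigma)\le1$ is within $\eps$ of $\tau$. If $x(\sigma)>1$, then by convexity of $\bu^2$ this applies to the state $\tau+(\sigma-\tau)/x(\sigma)$. This proves (c).

For (b), put $s=2t$ and $b=\bu(\sigma,\tau)$, so that $sb\le1$. Let $X=\tau^{1/2}$. By Uhlmann's theorem there is a matrix $W$ with
\[
 \sigma=(X+W)(X+W)^\dagger,\qquad\Tr[WW^\dagger]=b^2,\qquad\Tr[X^\dagger W]=-b^2/2 .
\]
Define
\begin{align*}
 \sigma^-&=\big(1-\tfrac12s^2b^2\big)\tau+\tfrac12s^2\,WW^\dagger,\\
 \sigma^+&=\tfrac12(1-s^2b^2)\,\tau+\tfrac12(X+sW)(X+sW)^\dagger+\tfrac12s\,WW^\dagger .
\end{align*}
Both operators are positive, $\Tr\sigma^-=1$, and expanding gives
\begin{equation}\label{eq:magnify}
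 \sigma^+-\sigma^-=t(\sigma-\tau).
\end{equation}
So both are states. For any state of the form $\sum_iZ_iZ_i^\dagger$, monotonicity of fidelity under the partial trace gives $F(\sum_iZ_iZ_i^\dagger,\tau)^2\ge\sum_i|\Tr[X^\dagger Z_i]|^2$. Hence $F(\sigma^-,\tau)^2\ge1-s^2b^2/2$ and
\[
 F(\sigma^+,\tau)^2\ge\tfrac12(1-s^2b^2)+\tfrac12(1-sb^2/2)^2\ge1-s^2b^2 .
\]
Since $\bu^2\le2(1-F^2)$, we get $x(\sigma^\pm)\le8t^2x(\sigma)\le8t^2j$. Apply (a) with $8t^2j$ in place of $j$, and classify $\sigma$ by the cells that contain $\sigma^+$ and $\sigma^-$. There are at most $e^{8t^2j}$ classes, and by~\eqref{eq:magnify} each has diameter at most $4\eps/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}\,(ii)]
\emph{Parameters.} Let $\xi=\Gamma^{-C}$ for an absolute constant $C$, and set
\begin{gather*}
 q_0=\frac{\delta}{32\kappa L},\qquad m=\lceil\log_2(16\kappa L)\rceil+1,\qquad t=8m,\\
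 \alpha=\frac1{12t^3},\qquad\lambda=\frac{\alpha}{16\kappa L\,(\log(e/q_0)+10t^2)} .
\end{gather*}
We have $\Gamma\ge4$ and $L\le(C+2)\Gamma$, so $\alpha q_0/(16\kappa L)\ge(C\Gamma)^{-\cO(1)}$. We may therefore fix $C$ so large that
\begin{equation}\label{eq:xi}
 \xi\le\frac{\alpha q_0}{16\kappa L}.
\end{equation}
In particular, Lemma~\ref{lem:cover} applies. The numbers $r$, $t$ and $\log(e/q_0)$ are $\cO(\log\Gamma)$, and $L=\cO(\log(d\Gamma))$. So Corollary~\ref{cor:prior} uses $\cO(r^3L/\lambda)=\cO(\kappa L^2\log^8\Gamma)$ systems, as claimed.

Fix a prior, perform the measurement of Corollary~\ref{cor:prior}, and return $p=\tau$ and $c=Y$. Let $\cE$ be the event $\|\sigma-\tau\|>4\eps$, and let $q=\Prob[\cE]$. We show that $q<q_0$. Suppose instead that $q\ge q_0$.

\smallskip
\emph{Labels.} For each value of $Y$, fix the partitions of Lemma~\ref{lem:cover} around $\tau$ for all integers $j\ge1$. Call a state \emph{near} if its Bures distance from $\tau$ is at most $1/(2t)$. The \emph{code} of a state $\sigma'$ consists of three items: the integer $j=\lfloor x(\sigma')\rfloor+1$, a bit saying whether $\sigma'$ is near, and the cell of $\sigma'$. The cell is taken from partition (b) if $\sigma'$ is near and from partition (a) otherwise. Give each code the weight $2^{-j-1}e^{-8t^2j}$. These weights sum to at most $1$, and the weight of the code of $\sigma'$ is at least $e^{-10t^2(1+x(\sigma'))}$.

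Let $U_0=\Theta$ and $\sigma_i=\E[\sigma|U_i,Y]$. Let $U_{i+1}$ be the code of $\sigma_i$ on $\cE$, and a blank symbol outside $\cE$. Each pair $(U_i,Y)$ determines whether $\cE$ occurs, and hence determines $U_{i+1}$. Thus $\sigma_{i+1}=\E[\sigma_i|U_{i+1},Y]$. On $\cE$, the state $\sigma_{i+1}$ lies in the convex hull of the cell of $\sigma_i$, so
\begin{equation}\label{eq:step}
 \|\sigma_i-\sigma_{i+1}\|\le2\eps,\qquad\text{and}\qquad\|\sigma_i-\sigma_{i+1}\|\le4\eps/t\ \text{ if $\sigma_i$ is near}.
\end{equation}

\smallskip
\emph{Contraction.} Let $x_i=\E[x(\sigma_i)|\cE]$. Gibbs' inequality with the weights above, together with $h(q)\le q\log(e/q)$, gives
\[
 I(U_{i+1}:\Theta|Y)\le H(U_{i+1}|Y)\le q\log(e/q_0)+10t^2q\,(1+x_i).
\]
By~\eqref{eq:pinsker} and~\eqref{eq:sdpi},
\[
 \frac{q\,x_{i+1}}{8\kappa L}\le\E\,D(\sigma_{i+1}\|\tau)\le\lambda q\big[\log(e/q_0)+10t^2(1+x_i)\big]+\xi .
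\]
The choice of $\lambda$ and~\eqref{eq:xi} turn this into $x_{i+1}\le\alpha(1+x_i)$. Since $x_0\le16\kappa L$, we get $x_i\le2\alpha+16\kappa L\alpha^i$. In particular $x_m\le3\alpha$, and $\E[\bu(\sigma_i,\tau)^2|\cE]\le3\alpha$ for all $i\ge1$.

For $i\ge1$, Markov's inequality shows that $\sigma_i$ fails to be near with conditional probability at most $12t^2\alpha=1/t$. By~\eqref{eq:step}, $\E[\|\sigma_i-\sigma_{i+1}\|\,|\,\cE]\le6\eps/t$. Using~\eqref{eq:step} for $i=0$ and Lemma~\ref{lem:cover}\,(c) for $\sigma_m$, we obtain
\[
 \E\big[\|\sigma-\tau\|\,\big|\,\cE\big]\le2\eps+(m-1)\frac{6\eps}t+(1+3\alpha)\eps<4\eps .
\]
This contradicts the definition of $\cE$. Hence $q<q_0$.

\smallskip
\emph{Removing the prior.} Consider the convex loss $\ell(p,\sigma)=\max\{0,\|p-\sigma\|-4\eps\}$ on $\St\times\St$. Lemma~\ref{lem:cover}\,(c) gives $\|\sigma-\tau\|\le16\kappa L\eps$, so
\[
 \E\,\ell(\tau,\sigma)\le16\kappa L\eps\,q_0=\delta\eps/2 .
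\]
By Lemma~\ref{lem:minimax}, one algorithm without calibration information has risk at most $\delta\eps$ on every input. By Markov's inequality, its error exceeds $5\eps$ with probability at most $\delta$.
\end{proof}

\subsubsection{Learning a family of states}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Set $\xi=(\eps/16)^2$ and $\lambda=1/(64kL)$, so that Corollary~\ref{cor:prior} uses $\cO(kL^2r^3)$ systems. Fix a prior, perform the measurement of that corollary, and return $p=\tau$ and $c=Y$.

Write $[Z]=(\E Z^2)^{1/2}$ for a real random variable $Z$. Let $\varphi\in\cM$ be a state closest to $\sigma$, and put
\[
 \Delta=[\bu(\sigma,\varphi)],\qquad a=[\bu(\sigma,\tau)].
\]
Let the state $U$ be the output of $\cA$ on $\varphi^{\otimes k}$, and let $\sigma'=\E[\sigma|U,Y]$. Convexity of $\bu^2$ and the triangle inequality give
\[
 [\bu(\sigma',U)]\le[\bu(\sigma,U)]\le\Delta+\eps .
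\]
Since $[\bu(\varphi,\tau)]\le\Delta+a$, inequality~\eqref{eq:holevo} and Lemma~\ref{lem:lipschitz} give
\[
 I(U:\Theta|Y)\le k\,\E\,D(\varphi\|\pi_\tau)\le k\big(\sqrt L\,(\Delta+a)+\sqrt{2\zeta}\big)^2 .
\]
By~\eqref{eq:pinsker} and~\eqref{eq:sdpi}, $[\bu(\sigma',\tau)]\le(\Delta+a)/8+2\sqrt\xi$. Passing from $\sigma$ to $\tau$ through $U$ and $\sigma'$, we find
\[
 a\le2(\Delta+\eps)+\frac{\Delta+a+\eps}8 .
\]
So $a\le\frac{17}7(\Delta+\eps)$, and $a^2\le11.8\,(\Delta^2+\eps^2)$. The theorem follows from Lemma~\ref{lem:minimax} applied to the continuous loss $\ell(p,\sigma)=\bu(p,\sigma)^2-12\,\bu(\sigma,\cM)^2$.
\end{proof}

\appendix

\section{Entanglement between copies makes a convex task hard}\label{app:lower}

The hard inputs are built from antisymmetric states and their symmetric purifications. These are the usual obstructions to de Finetti theorems~\cite{CKMR,JWX}. A random local unitary hides them from every measurement.

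\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A=XZ$ and $X=X'X''$, where $\dim X'=\dim Z=2N$ and $\dim X''=N$. Let $\mathrm{Sep}$ be the set of states that are separable between $X$ and $Z$. Define
\[
 \ell(0,\sigma)=\max\Big\{0,\ \tfrac12\min_{\omega\in\mathrm{Sep}}\|\sigma-\omega\|_1-\tfrac14\Big\},\qquad
 \ell(1,\sigma)=\max\big\{0,\ \|\sigma^X\|_\infty-0.99\big\}.
\]
The prediction $0$ asserts that $\sigma$ is nearly separable, and $1$ asserts that $\sigma^X$ is not nearly pure. Both functions are convex and robust, with values in $[0,1]$.

(i) Projecting $X$ onto a top eigenvector of $\sigma^X$ and normalizing gives a product state. By the gentle measurement lemma, its trace distance from $\sigma$ is at most $(1-\|\sigma^X\|_\infty)^{1/2}$. So $\ell(0,\sigma)>0$ implies $\Tr[(\sigma^X)^2]\le\|\sigma^X\|_\infty<15/16<0.94$. On the other hand, $\ell(1,\sigma)>0$ implies $\Tr[(\sigma^X)^2]>0.98$. Estimate this purity with $\cO(\log(1/\eps))$ swap tests, and return $0$ exactly when the estimate exceeds $0.96$. By Hoeffding's inequality, the risk is at most $\eps$ on every i.i.d.\ input. By convexity of $\ell$, the same holds on every mixture of i.i.d.\ inputs.

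(ii) Let $\ket\Omega$ be the tensor product of two totally antisymmetric unit vectors: one on the $2N$ systems $X_1'\cdots X_N'Z_1\cdots Z_N$, and one on $X_1''\cdots X_N''$. Exchanging $X_i$ and $X_j$ produces two minus signs. So the marginal of $\Omega=\proj\Omega$ on $X_1\cdots X_N$ is supported on the symmetric subspace. Exchanging $A_i$ and $A_j$ changes only the sign of $\ket\Omega$, so $\Omega$ is permutation invariant. For a unitary $V$ on $X$ and a pure state $\psi$ on $X$, consider the permutation invariant inputs
\[
 \rho_V=V^{\otimes N}\,\Omega\,V^{\dagger\otimes N},\qquad
 \rho_\psi=\psi^{\otimes N}\otimes\Omega^{Z_1\cdots Z_N}.
\]
The unitary group acts irreducibly on the symmetric subspace. By Schur's lemma, the Haar averages of $\rho_V$ and of $\rho_\psi$ are equal. Call this average $\bar\rho$.

On input $\rho_\psi$, every conditional test state has marginal $\psi$ on $X$, so the prediction $1$ has loss $1/100$. On input $\rho_V$, every conditional test state is supported on the range of $V\Pi V^\dagger$, where $\Pi$ projects onto the antisymmetric subspace of $X'Z$. A separable state has weight at most $1/2$ on this range, so the prediction $0$ has loss at least $1/4$.

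Any algorithm returns one of the two predictions with probability at least $1/2$ on $\bar\rho$. Its average risk is therefore at least $1/200$ on one of the two families.
\end{proof}

\section{The logarithmic factor in Theorem~\ref{thm:definetti}}\label{app:example}

Take $n=d$, and let $\rho$ be the maximally mixed state on the symmetric subspace of $N=(r+1)d$ systems. Let $\Pi_j$ be the projector onto the symmetric subspace of $j$ systems, and let $S_{i,j}$ exchange systems $i$ and $j$. Then
\[
 \Pi_{j+1}=\frac1{j+1}\Big(\dI+\sum_{i\le j}S_{i,j+1}\Big)(\Pi_j\otimes\dI).
\]
It follows that every outcome $y$ of every measurement of $rd$ systems leaves the test system in a state $(\dI+rd\,\gamma_y)/(d+rd)$, where $\gamma_y$ is some state. By concavity, its entropy is at least $\log(d)/(r+1)$.

By Carath\'eodory's theorem, $\rho$ is a finite mixture of states $\psi^{\otimes N}$ with $\psi$ pure. For the label $U=\psi$ we thus have
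\[
 I(U:A_N|Y)\ge\frac{\log d}{r+1},\qquad I(U:T|Y)\le\log\binom{2d-1}{d}\le2n\log2 .
\]
For fixed $\xi$ we have $r=\cO(\log\log d)$. So the factor $4r^2L=\cO(\log d\,(\log\log d)^2)$ in~\eqref{eq:definetti} cannot be replaced by $o(\log d/\log\log d)$.

\end{document}
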